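\documentclass[11pt,a4paper]{article}
\usepackage[margin=80pt]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\br}[1]{\langle #1\rangle}

\begin{document}

\title{A non-homogeneous Ingham inequality and the profile control of strings, beams and plates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sidewise profile control rests on recovering a source from its Volterra convolution with a non-harmonic Fourier series. For real coefficients, under boundedness, convergence and non-degeneracy assumptions, we prove that the source is recovered in $L^2$ after any waiting time larger than $\pi$ times the upper density of the \emph{sign changes} of the coefficients. No gap condition is needed. The threshold is optimal for separated frequencies whose sign changes have a uniform density. This answers a question of Zuazua.

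We then treat two models which are ill-posed in the sidewise direction, both with an arbitrarily short waiting time. For a free Euler--Bernoulli beam with $BV$ coefficients, driven by an $L^2$ force at one end, we determine exactly which profiles the other end can follow. They include all of $H^{3/2}$, and this exponent is sharp. For a hinged plate, initially at rest, occupying any bounded connected open set in dimension two or three, one point force makes any other point follow any Gevrey profile of order less than $4/3$. Any order less than $4$ is allowed if the segment joining the two points lies in the plate.
\end{abstract}

\section{Introduction and problem formulation}

A vibrating structure is often operated for the sake of one of its points. The tip of a flexible arm has to follow a given path, or the flow at the outlet of a pipe has to meet a demand, while the actuator sits elsewhere. This is the problem of sidewise, nodal profile or tracking control. For 1-$d$ hyperbolic equations it is solved by exchanging space and time (\cite{GHS}, \cite{LWG}, \cite{SZ}). That exchange is impossible for Euler--Bernoulli beams and for plates.

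In classical controllability, Fourier series treat second and fourth order models alike. The basic tool is Ingham's theorem \cite{I}: if $\lambda_{k+1}-\lambda_k\ge\gamma>0$ and the interval $I$ is longer than $2\pi/\gamma$, then
$$
\int_I\Big|\sum_k a_ke^{i\lambda_kt}\Big|^2dt\asymp\sum_k|a_k|^2 .
$$
Here the unknowns are the coefficients. In the dual of a sidewise problem the coefficients are given, and the unknown is a source $s$, observed through
\begin{equation}\label{V}
Vs(t)=\sum_k c_k\int_0^te^{-i\lambda_k(t-r)}s(r)\,dr .
\end{equation}
Zuazua \cite[Section 5]{Z} asked for a non-homogeneous version of Ingham's inequality which applies to \eqref{V} and yields the sidewise estimate for strings. He also pointed out the lack of a method for beams, and asked whether Fourier series could help with plates, as they did in the work of Haraux and Jaffard \cite{HJ}. These three questions are the subject of this article.

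Let $(\lambda_k)_{k\in\mathbb Z}$ be a strictly increasing real sequence without accumulation points, and let the $c_k$ be \emph{real}. We assume that
\begin{equation}\label{A1}
\sup_{\omega\in\R}\sum_{|\lambda_k-\omega|\le1}|c_k|<\infty,\qquad
\lim_{R\to\infty}\sum_{|\lambda_k|\le R}\frac{c_k}{\lambda_k-i}\ \text{ exists},
\end{equation}
\begin{equation}\label{A2}
\text{no sequence of translates of }\ \mu=\sum_kc_k\delta_{\lambda_k}\ \text{ tends vaguely to zero.}
\end{equation}
The limit in \eqref{A1} serves to give a meaning to \eqref{V}. It exists automatically when $\mu$ is even, as it is for strings. For separated frequencies, \eqref{A2} says that, for some $\delta,R>0$, every interval of length $R$ contains a $\lambda_k$ with $|c_k|\ge\delta$.

Let $S(I)$ be the number of sign changes in $(c_k)_{\lambda_k\in I}$, zero terms being discarded, and set
$$
D^+=\limsup_{r\to\infty}\ \sup_{|I|=r}\frac{S(I)}r,\qquad
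D^-=\liminf_{r\to\infty}\ \inf_{|I|=r}\frac{S(I)}r .
$$

\begin{theorem}[Non-homogeneous Ingham inequality]\label{ingham}\
\begin{enumerate}
\item[(i)] Assume \eqref{A1} and \eqref{A2}, and let $\pi D^+<\tau<T$. There is $C>0$ such that
\begin{equation}\label{NI}
\int_0^{T-\tau}|s(t)|^2dt\le C\int_0^T|Vs(t)|^2dt\qquad\text{for all }s\in C_c^\infty(0,T-\tau).
\end{equation}
\item[(ii)] Let the $\lambda_k$ be separated, let signs $\varepsilon_k=\pm1$ be given, and let $0\le\tau<\pi D^-$, where $D^-$ is computed from these signs. There are bounded coefficients with $\varepsilon_kc_k\ge1$, satisfying \eqref{A1} and \eqref{A2}, for which \eqref{NI} fails for every $T>\tau$.
\end{enumerate}
\end{theorem}

\begin{remark} The statement compares with Ingham's as follows.
\begin{itemize}
\item The frequencies need no gap. The waiting time is governed by the signs.
\item If there is a gap $\gamma$, then $D^+\le1/\gamma$. So $\tau>\pi/\gamma$, half of Ingham's length, suffices whatever the signs.
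\item The coefficients have to be real for this. If $\lambda_k=k$ and $c_k=e^{ikb}$ with $\pi<b<2\pi$, then $V$ has a delay equal to $b$.
\end{itemize}
\end{remark}

In Section \ref{s2} we compute the critical waiting time of a general scalar convolution system. Theorem \ref{ingham} is deduced in Section \ref{s3} and applied to strings in Section \ref{s4}. Section \ref{s5} solves the sidewise problem for free beams with $BV$ coefficients. Section \ref{s6} treats hinged plates, where we track finitely many points and not a whole boundary trace.

Exact tracking has been studied for finite-dimensional systems \cite{ZZ}, for multi-dimensional waves under geometric and microlocal conditions \cite{DZ}, and for parabolic equations (\cite{BZ}, \cite{DL}, \cite{LW}). The last two papers find the trackable space by inverting the transfer function in a whole half-plane. We allow that function to have zeros, which is possible because of the waiting time. The beams in \cite{LRW} are hyperbolic systems. For Euler--Bernoulli beams, flatness methods plan motions through Gevrey functions (\cite{MRR}, \cite{CBN}), and non-causal inversion has long been used in robotics \cite{Ba}. We know of no earlier description of the trackable profiles of a beam with $BV$ coefficients, nor of an exact tracking theorem for point-controlled plates in general domains.

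Several ideas are borrowed. Weak limits of translates and balayage are Beurling's \cite{Be}. Describing a convolution operator through limits of translates of its Fourier transform follows H\"ormander's treatment of singular supports \cite[Chapter 16]{H}. Passing through a supremum norm to reach an $L^2$ estimate is in the spirit of Sj\"ostrand \cite{Sj}. Division along a curve which avoids the zeros goes back to Ehrenpreis \cite{E}.

\section{The sidewise control problem and its dual}\label{s2}

We write $\hat f(z)=\int f(t)e^{izt}dt$ and $\br\omega=1+|\omega|$. A \emph{causal kernel} is a distribution $K$ supported in $[0,\infty)$ such that $e^{-\eta t}K$ is tempered for all $\eta>0$. Its transfer function $H=\hat K$ is holomorphic in $\im z>0$. Given $0\le\tau<T$ and a profile $p$, we look for a control $u$ on $(0,T)$, extended by zero, such that
\begin{equation}\label{track}
K*u=p\quad\text{on }(\tau,T).
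\end{equation}

Put $m(f)=\min\supp f$ and $m(0)=+\infty$. The Titchmarsh--Lions theorem \cite[Theorem 4.3.3]{H} gives, for distributions with supports bounded below,
\begin{equation}\label{Tit}
m(f*g)=m(f)+m(g).
\end{equation}

A \emph{weight} is a continuous $w>0$ such that $w(\omega+\xi)\le Cw(\omega)\br\xi^N$ for some $C$ and $N$. Let $B_w$ be the space of tempered distributions with $\|f\|_w=\|w\hat f\|_{L^2}<\infty$. By Young's inequality, multiplication by a test function is bounded on $B_w$. We assume that
\begin{equation}\label{upper}
|H(\omega+i)|\le Cw(\omega),\qquad\omega\in\R,
\end{equation}
and consider the modulated kernels
$$
K_\omega=\frac{e^{i\omega t}K}{w(\omega)},\qquad
\widehat{K_\omega}(\xi+i)=\frac{H(\omega+\xi+i)}{w(\omega)}=O(\br\xi^N).
$$
The bound is uniform in $\omega$, so every sequence $K_{\omega_n}$ has a subsequence which converges in $\mathcal D'$. We call the limits \emph{limit kernels}. By dominated convergence, they can be computed from pointwise limits of the transforms on $\im z=1$. Define
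$$
\tau_*(K,w)=\sup\{m(K_\infty):\ K_\infty\text{ is a limit kernel}\}\in[0,\infty].
$$

\begin{theorem}\label{crit}
Let $K$ be a causal kernel satisfying \eqref{upper}, and let $0\le\tau<T$.
\begin{enumerate}
\item[(i)] If $\tau>\tau_*(K,w)$, then
\begin{equation}\label{obs}
C^{-1}\|s\|_w\le\|K*s\|_{L^2(0,T)}\le C\|s\|_w,\qquad s\in C_c^\infty(0,T-\tau).
\end{equation}
Moreover, \eqref{track} has a solution $u\in L^2(0,T)$ if and only if $p$ is the restriction to $(\tau,T)$ of an element of $B_{1/w}$.
\item[(ii)] If $\tau<\tau_*(K,w)$, the first inequality in \eqref{obs} fails.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: the upper bound.} By Plancherel's theorem and \eqref{upper},
$$
\|K*s\|_{L^2(0,T)}\le e^T\|e^{-t}(K*s)\|_{L^2(\R)}\le C\|e^{-t}s\|_w\le C\|s\|_w .
$$
In the same way $e^{-t}(K*u)\in B_{1/w}$ for $u\in L^2(0,T)$. Thus the condition on $p$ is necessary.

\emph{Step 2: the lower bound.} Fix $T'$ with $T-\tau+\tau_*<T'<T$, and $\chi\in C_c^\infty(-2,T)$ equal to $1$ on $[-1,T']$. Put $f=\chi\cdot(K*s)$. For a function $g$ let
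$$
g^*(\omega)=\sup_{\xi\in\R}\frac{|g(\xi)|}{\br{\xi-\omega}}.
$$
We claim that, with $C$ independent of $s$ and $\omega$,
\begin{equation}\label{max}
(w\hat s)^*(\omega)\le C(\hat f\,)^*(\omega).
\end{equation}
Otherwise there are $s_n$ and $\omega_n$ with $(w\hat s_n)^*(\omega_n)>n(\hat f_n)^*(\omega_n)$. Let the supremum on the left be attained at $\xi_n$, and normalise $\hat s_n(\xi_n)=1$. Since $\br{\xi_n+\xi-\omega_n}\le\br{\xi_n-\omega_n}\br\xi$, we have for all $\xi$
$$
|\hat s_n(\xi_n+\xi)|\le\frac{w(\xi_n)\br\xi}{w(\xi_n+\xi)}\le C\br\xi^{N+1},
\qquad
\frac{|\hat f_n(\xi_n+\xi)|}{w(\xi_n)}\le\frac{\br\xi}n .
$$
By the first bound, a subsequence of $\sigma_n=e^{i\xi_nt}s_n$ converges to a distribution $\sigma$ supported in $[0,T-\tau]$. It is not zero, because $\hat\sigma(0)=1$. We may assume that $K_{\xi_n}\to K_\infty$. By the second bound,
$$
\chi\cdot(K_{\xi_n}*\sigma_n)=e^{i\xi_nt}f_n/w(\xi_n)\longrightarrow0\quad\text{in }\mathcal D'.
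$$
Convolution of distributions supported in $[0,\infty)$ is jointly sequentially continuous, so $m(K_\infty*\sigma)\ge T'$. But \eqref{Tit} gives $m(K_\infty*\sigma)\le\tau_*+T-\tau<T'$. This proves \eqref{max}.

As $f$ is supported in $[0,T]$, we conclude that
$$
\|s\|_w^2\le C\|(\hat f\,)^*\|_{L^2}^2\le C\sum_{j\in\mathbb Z}\ \sup_{[j,j+1]}|\hat f|^2\le C\|\hat f\|_{H^1}^2\le C\|K*s\|_{L^2(0,T)}^2 .
$$

\emph{Step 3: duality.} Let $p\in B_{1/w}$. Then $|(p*s)(T)|\le\|p\|_{1/w}\|s\|_w\le C\|K*s\|_{L^2(0,T)}$. The Hahn--Banach theorem provides $u\in L^2(0,T)$ with $(p*s)(T)=(u*K*s)(T)$ for all $s\in C_c^\infty(0,T-\tau)$. This is \eqref{track}.

\emph{Step 4: proof of (ii).} Let $K_{\omega_n}\to K_\infty$ with $m(K_\infty)>\tau$. Choose a non-zero $\varphi\in C_c^\infty(0,T-\tau)$ with $m(\varphi)+m(K_\infty)>T$, and put $s_n=e^{-i\omega_nt}\varphi/w(\omega_n)$. Then $\|s_n\|_w$ is bounded below, while $|K*s_n|=|K_{\omega_n}*\varphi|\to0$ uniformly on $[0,T]$.
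\end{proof}

\section{Fourier series: proof of Theorem \ref{ingham}}\label{s3}

A tempered distribution has the \emph{spectral gap} $(-b,b)$ if its Fourier transform vanishes there. We use the following form of the Sturm--Hurwitz theorem. It was conjectured by Logan, who proved it for band-limited functions.

\begin{theorem}[Eremenko and Novikov {\cite[Theorem 1]{EN}}]\label{ENthm}
Let $F\ne0$ be a bounded continuous real function with spectral gap $(-b,b)$, and let $n(r)$ be its number of sign changes on $[0,r]$. Then $\liminf_{r\to\infty}n(r)/r\ge b/\pi$.
\end{theorem}

To apply it to measures, take an even real $\chi\in C_c^\infty(-b,b)$ equal to $1$ near $0$, and define $q$ by $\hat q(t)=(\chi(t)-1)/t^2$. The function $q$ is real and continuous, and $q$, $q'$ are bounded and rapidly decreasing. Let $\nu$ be a real measure with $\sup_x|\nu|([x,x+1])<\infty$ and spectral gap $(-b,b)$. Then
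\begin{equation}\label{prim}
F=\nu*q\ \text{ has the same gap},\qquad F,\ F'\in L^\infty,\qquad F''=\nu .
\end{equation}

\begin{proof}[Proof of Theorem \ref{ingham}(i)]
The symmetric partial sums of
$$
H(z)=i\sum_k\frac{c_k}{z-\lambda_k}
$$
converge at $z=i$. Their derivatives converge, and are uniformly bounded, in each half-plane $\im z\ge\eta>0$. Hence $K=\sum_kc_k\mathbf 1_{t>0}e^{-i\lambda_kt}$ converges in $\mathcal D'$ to a causal kernel with transform $H$, and $Vs=K*s$. Writing $K^\sharp(t)=\overline{K(-t)}$, the reality of the $c_k$ gives
\begin{equation}\label{sym}
K+K^\sharp=\hat\mu(-\,\cdot)\quad\text{in }\mathcal D'(\R).
\end{equation}
The function $w(\omega)=1+|H(\omega+i)|$ is Lipschitz and at least $1$. It is therefore a weight, and \eqref{upper} holds. By Theorem \ref{crit}, it suffices to prove that
\begin{equation}\label{tD}
\tau_*(K,w)\le\pi D^+ .
\end{equation}

Let $K_{\omega_j}\to K_\infty$. We pass to subsequences freely. If $w(\omega_j)\to\infty$, then $H(\omega_j+z)/w(\omega_j)$ tends to a constant of modulus one. So $K_\infty$ is a non-zero multiple of $\delta_0$, and $m(K_\infty)=0$.

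Otherwise $w(\omega_j)\to w_\infty<\infty$. The measures $\mu_j=\sum_kc_k\delta_{\lambda_k-\omega_j}$ converge, vaguely and as tempered distributions, to a real measure $\nu$. By \eqref{A2}, $\nu\ne0$. We may assume that $|\mu_j|$ also has a vague limit. From \eqref{sym},
$$
w_\infty(K_\infty+K_\infty^\sharp)=\hat\nu(-\,\cdot).
$$
Suppose that $m(K_\infty)\ge b>0$. Then $\nu$ has the spectral gap $(-b,b)$. Let $F$ be given by \eqref{prim}.

If $F$ takes alternating signs at $n+1$ points of $[0,r]$, then $F'$ does so at $n$ points, which can be chosen outside the atoms of $\lim|\mu_j|$. The $n-1$ intervals between these points have $\nu$-masses of alternating signs. The same is true of their $\mu_j$-masses for large $j$. Hence $n-2\le\sup_{|I|=r}S(I)$. Theorem \ref{ENthm} gives $b\le\pi D^+$, which proves \eqref{tD}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ingham}(ii)]
Fix $\tau<b<b'<\pi D^-$. We first show that every real Schwartz function $\Phi$ with spectrum in $[-b',b']$ satisfies
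\begin{equation}\label{oneside}
\|\Phi\|_\infty\le C_0\sup_k\big(\varepsilon_k\Phi(\lambda_k)\big)_+ .
\end{equation}
If not, take a sequence of counterexamples of norm one, and translate a maximum point of each $|\Phi|$ to the origin. In the limit we get an entire function $\Phi\ne0$, real on $\R$, with $|\Phi(z)|\le e^{b'|\im z|}$. By separation we also get a limit $(\lambda_k',\varepsilon_k')$ of the translated signed sequences. Its sign changes have lower density at least $D^-$, and $\varepsilon_k'\Phi(\lambda_k')\le0$ for all $k$.

If $\varepsilon'$ has $n$ sign changes in a compact interval, then $\Phi$ has at least $n$ zeros there, counted with multiplicity. To see this, add a small polynomial which makes the inequalities strict, and apply Hurwitz's theorem. Thus $\Phi$ has at least $2D^-r-o(r)$ zeros in $[-r,r]$. Jensen's formula then gives $\pi D^-\le b'$, a contradiction.

Fix $j$. On the sequences $x=(\varepsilon_k\Phi(\lambda_k))_k$, the functional $-x_j$ is dominated by the sublinear functional $C_0\sup_k(x_k)_+$. Extend it, with the same domination, to all real sequences tending to zero. The extension is positive and has norm at most $C_0$. So there are $m_{jk}\ge0$ with $\sum_km_{jk}\le C_0$ and
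$$
\varepsilon_j\Phi(\lambda_j)+\sum_km_{jk}\varepsilon_k\Phi(\lambda_k)=0 .
$$
Let $g\ge0$ be a Schwartz function with $g(0)=1$ and spectrum in $[b-b',b'-b]$. Apply this identity to $\Phi\,g(\cdot-\lambda_j)$, where now $\Phi$ has spectrum in $[-b,b]$, and sum over $j$. We obtain
$$
\sum_kc_k\Phi(\lambda_k)=0,\qquad c_k=\varepsilon_k\Big(1+\sum_jm_{jk}\,g(\lambda_k-\lambda_j)\Big).
$$
These coefficients are bounded and $\varepsilon_kc_k\ge1$. Since $D^->0$, the gaps between the $\lambda_k$ are bounded, so \eqref{A2} holds.

The measure $\mu$ has the spectral gap $(-b,b)$, hence a bounded primitive by \eqref{prim}. Summation by parts gives \eqref{A1} and $H(iy)=O(1/y)$ as $y\to\infty$. By \eqref{sym}, $K$ vanishes on $(0,b)$. A part of $K$ supported at $0$ would contribute a non-zero polynomial to $H(iy)$, so there is none. Therefore $m(K)\ge b$, and $Vs=0$ on $(0,T)$ for every source supported in $(T-b,T-\tau)$.
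\end{proof}

\section{Sidewise boundary and interior control of 1-$d$ waves}\label{s4}

In this section and the next,
\begin{equation}\label{BV}
\rho,a\in BV(0,L)\ \text{ are bounded below by positive constants.}
\end{equation}
Consider the string, initially at rest,
$$
\rho y_{tt}-(ay_x)_x=0,\qquad -ay_x(0,t)=u(t),\qquad ay_x(L,t)=0 .
$$
Let $\lambda_k^2$, $k\ge0$, be the Neumann eigenvalues and $\phi_k$ the eigenfunctions, normalised in $L^2(\rho\,dx)$. Then $y(x_0,\cdot)=K*u$, where
\begin{equation}\label{Kstring}
K(t)=\sum_k\phi_k(0)\phi_k(x_0)\,\mathbf 1_{t>0}\frac{\sin\lambda_kt}{\lambda_k},
\end{equation}
the quotient being $t$ when $\lambda_k=0$. Let $\ell(x)=\int_0^x\sqrt{\rho/a}$ be the travel time.

\begin{theorem}\label{string}
Assume \eqref{BV}. Let $0<x_0\le L$ and $\ell(x_0)<\tau<T$. Then
$$
\|s\|_{H^{-1}(\R)}\le C\|K*s\|_{L^2(0,T)},\qquad s\in C_c^\infty(0,T-\tau).
$$
For every $p\in H^1(\tau,T)$ there is $u\in L^2(0,T)$ with $y(x_0,\cdot)=p$ on $(\tau,T)$.
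\end{theorem}

For $x_0=L$ this is, after reversing time, the inequality \cite[(5.4)]{Z}. It was known from sidewise energy estimates; the question was to derive it from a theorem on Fourier series.

\begin{proof}
We need some classical spectral information. Let $-(a\varphi')'=\lambda^2\rho\varphi$, with $\varphi(0)=1$ and $a\varphi'(0)=0$. Write $\varphi=R\cos\theta$ and $a\varphi'=-\lambda R\sin\theta$, with $\theta=0$ at $x=0$. For $\lambda\ge1$, uniformly in $x$,
$$
R\asymp1,\qquad\theta(x,\lambda)=\lambda\ell(x)+O(1).
$$
Indeed, let $Z=\sqrt{a\rho}$. For smooth coefficients, the polar coordinates $(\tilde R,\tilde\theta)$ of $(\varphi,-a\varphi'/(\lambda Z))$ satisfy $|\tilde R'/\tilde R|\le|Z'/Z|$ and $|\tilde\theta'-\lambda\ell'|\le|Z'/Z|$. The $BV$ case follows by approximation. Green's formula gives, for fixed $x>0$ and large $\lambda$,
$$
R^2\partial_\lambda\theta=\int_0^x\big(\rho\varphi^2+\lambda^{-2}a\varphi'^2\big)+O(1/\lambda)\asymp1 .
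$$

The $\lambda_k$ are the zeros of $\sin\theta(L,\cdot)$. They are thus separated, by $\gamma>0$ say, and an interval $I\subset(0,\infty)$ contains $\ell(L)|I|/\pi+O(1)$ of them. Likewise $I$ contains $\ell(x_0)|I|/\pi+O(1)$ zeros of $\cos\theta(x_0,\cdot)$. For large $\lambda$, $|\cos\theta(x_0,\lambda)|$ is comparable to the distance from $\lambda$ to these zeros. Finally, $\phi_k(0)\phi_k(x_0)$ equals $\cos\theta(x_0,\lambda_k)$ times a positive factor comparable to $1$.

The derivative $K'$ is a series of the type \eqref{V}, with frequencies $\pm\lambda_k$ and an even measure $\mu$. By the above, \eqref{A1} holds and $\pi D^+\le\ell(x_0)$. Condition \eqref{A2} is clear if $x_0=L$. If $x_0<L$, counting shows that every long enough interval contains a $\lambda_k$ at distance at least $\gamma/3$ from the zeros of $\cos\theta(x_0,\cdot)$. So \eqref{A2} holds again.

By \eqref{tD}, $\tau_*(K',w)\le\ell(x_0)$ for a weight $w\ge1$. Give $K$ the weight $w/\br\omega$. Along $\omega_n\to\pm\infty$, its limit kernels are $\pm i$ times those of $K'$. Along bounded sequences they are non-zero multiples of modulations of $K$, and $m(K)=m(K')$. Hence $\tau_*(K,w/\br\omega)\le\ell(x_0)$, and Theorem \ref{crit} applies.
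\end{proof}

\begin{remark} Concerning the waiting time:
\begin{itemize}
\item By finite speed of propagation, no $\tau<\ell(x_0)$ is possible. The sign changes thus detect the exact travel time.
\item The waiting time in \cite{Z} is $L\operatorname{ess\,sup}\sqrt{\rho/a}$, which exceeds $\ell(L)$ unless $\rho/a$ is constant. The limiting case $x_0=L$, $\tau=\ell(L)$ also follows. Here $1/\widehat{K'}(z)$ is a constant times $z\prod_{k\ge1}(1-z^2/\lambda_k^2)$, which is entire of exponential type $\tau$. Since no limit kernel of $K'$ vanishes, Hurwitz's theorem shows that it is bounded on $\im z=1$, hence on $\R$. It is then the transform of a distribution $e$ supported in $[-\tau,\tau]$. On $(0,T-\tau)$ we have $s=e'*(\mathbf 1_{(0,T)}(K*s))$, so $\|s\|_{H^{-1}(0,T-\tau)}\le C\|K*s\|_{L^2(0,T)}$.
\end{itemize}
\end{remark}

\section{Sidewise control of beams}\label{s5}

Consider a free beam with a force applied at its left end:
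\begin{equation}\label{beam}
\left\{
\begin{aligned}
&\rho y_{tt}+(ay_{xx})_{xx}=0,&&0<x<L,\ 0<t<T,\\
&ay_{xx}(0,t)=ay_{xx}(L,t)=0,&&0<t<T,\\
&(ay_{xx})_x(0,t)=u(t),\quad(ay_{xx})_x(L,t)=0,&&0<t<T.
\end{aligned}\right.
\end{equation}
Now $\lambda_j^2$ and $\phi_j$ denote the eigenvalues and normalised eigenfunctions of this problem, with $\lambda_j\ge0$. For zero initial data, $y(L,\cdot)=K*u$ with $K$ as in \eqref{Kstring} and $x_0=L$. Set
$$
d(\omega)=\min_j\big||\omega|-\lambda_j\big|,\qquad W(\omega)=\br\omega\,(1+d(\omega)).
$$

\begin{theorem}\label{beamthm}
Assume \eqref{BV}. Let $0<\tau<T$, and fix initial data in $H^2(0,L)\times L^2(0,L)$. There is $u\in L^2(0,T)$ such that the solution of \eqref{beam} satisfies $y(L,\cdot)=p$ on $(\tau,T)$ if and only if $p$ has an extension to $\R$ with
$$
\int_\R W(\omega)^2|\hat p(\omega)|^2d\omega<\infty .
$$
This class of profiles contains $H^r(\tau,T)$ if and only if $r\ge3/2$.
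\end{theorem}

\begin{remark} The beam differs from the string in two ways.
\begin{itemize}
\item The waiting time is arbitrarily short.
\item A profile needs one derivative near the resonances, and one and a half derivatives midway between them.
\end{itemize}
\end{remark}

For $k>0$, let $y$ be a real solution of
\begin{equation}\label{ode}
(ay'')''=k^4\rho y\ \text{ in }(0,L),\qquad ay''(0)=ay''(L)=0 .
\end{equation}
The vector $Y=(y,\ y'/k,\ ay''/k^2,\ (ay'')'/k^3)$ is Lipschitz and satisfies
\begin{equation}\label{sys}
Y'=k\,(Y_2,\ Y_3/a,\ Y_4,\ \rho Y_1).
\end{equation}
The analogue of the sidewise energy, and its derivative as a measure, are
\begin{equation}\label{energy}
E=\rho Y_1^2+Y_3^2/a-2Y_2Y_4,\qquad dE=Y_1^2\,d\rho+Y_3^2\,d(1/a).
\end{equation}
This form is indefinite. We show that it is nevertheless coercive on the solutions of \eqref{ode} at high frequency.

\begin{prop}\label{modes}
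Let $M=\max|Y|$. For large $k$, uniformly over the real solutions of \eqref{ode},
$$
M^2\asymp Y_1(0)^2+Y_4(0)^2\asymp Y_1(L)^2+Y_4(L)^2\asymp\int_0^L\rho y^2dx .
$$
\end{prop}

\begin{proof}
\emph{Step 1: model problems.} Consider bounded solutions of \eqref{sys} with $k=1$ in two situations: on $\R$, with coefficients constant on each side of $0$; or on a half-line with endpoint $0$, with constant coefficients and $Y_3(0)=0$. On each half-line, with $\kappa=(\rho/a)^{1/4}$,
$$
y=b_1\cos\kappa x+b_2\sin\kappa x+b_3e^{-\kappa|x|},\qquad E=2\rho(b_1^2+b_2^2).
$$
We claim that $\sup|Y|^2\le C_0E$ for each of the values of $E$, with $C_0$ depending only on the upper and lower bounds of the coefficients.

We have $\sup|Y|\le C|Y(0)|$. The admissible coefficients and unit vectors $Y(0)$ form a compact set. So it is enough to exclude $E=0$ for a non-zero solution. By symmetry, suppose that $y=e^{-\kappa x}$ for $x>0$. On the half-line this violates $Y_3(0)=0$. On the line, $(Y_1,-Y_2,Y_3,-Y_4)(-x)$ solves a system of the form \eqref{sys} for $x>0$, with four positive initial values. It is then unbounded, a contradiction. (This positivity argument is that of Leighton and Nehari \cite{LN}.)

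\emph{Step 2: blow-up.} For every $\epsilon>0$ and all large $k$, the one-sided limits of $E$ in $[0,L]$ satisfy
\begin{equation}\label{coer}
|Y(x)|^2\le C_0E(x\pm)+\epsilon M^2 .
\end{equation}
Otherwise, take counterexamples with $M=1$, $k_n\to\infty$ and $x_n\to x_*$. Along a subsequence, $k_n|x_n-x_*|$ is either bounded or tends to infinity. Dilate by $k_n$, around $x_*$ in the first case and around $x_n$ in the second. Since $BV$ functions have one-sided limits at $x_*$, the dilated coefficients and intervals converge to those of a model problem. By the Arzel\`a--Ascoli theorem, a subsequence of the dilated solutions converges locally uniformly to a bounded solution of it. At some point this limit satisfies $|Y|^2\ge C_0E+\epsilon$, for one of the values of $E$. This contradicts Step 1.

\emph{Step 3: propagation.} Let $y\ne0$ and $G=C_0E+\epsilon M^2$. By \eqref{energy} and \eqref{coer}, $G>0$ and
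$$
|dG|\le C_0\min\{G(x-),G(x+)\}\,\big(|d\rho|+|d(1/a)|\big).
$$
So the total variation of $\log G$ is at most a constant $C_1$, independent of $\epsilon$ and $k$. Hence $M^2\le e^{C_1}G(x\pm)$ for all $x$. Taking $\epsilon=e^{-C_1}/2$, we get $M^2\le CE(x\pm)$ everywhere.

At the ends $Y_3=0$, so $E\le CM(|Y_1|+|Y_4|)$ there. This proves the first two equivalences. For the last one, integrate
$$
(Y_1Y_4)'=k(Y_2Y_4+\rho Y_1^2),\qquad(Y_2Y_3)'=k(Y_2Y_4+Y_3^2/a)
$$
to find $\int_0^LE=4\int_0^L\rho y^2+O(M^2/k)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{beamthm}]
The solutions of \eqref{ode} form a space of dimension at least two. For large $k$, the map $y\mapsto(Y_1(L),Y_4(L))$ is injective on it, by Proposition \ref{modes}. So there is exactly one solution with $Y_1(L)=1$ and $Y_4(L)=0$, and it depends smoothly on $k$. Write $(Y_1(0),Y_4(0))=R(\cos\theta,\sin\theta)$, so that $R\asymp1$. Green's formula for $y$ and $\partial_ky$ gives
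$$
-R^2\theta'(k)=4\int_0^L\rho y^2dx+\frac3kY_1(0)Y_4(0)\asymp1 .
$$
The large frequencies are $\lambda_j=k_j^2$ with $\sin\theta(k_j)=0$. They are simple, $k_{j+1}-k_j\asymp1$, and $|\phi_j(0)|\asymp|\phi_j(L)|\asymp1$. In particular $d(\omega)\le C\br\omega^{1/2}$. Put $c_j=\phi_j(0)\phi_j(L)$. Expanding $y$ in eigenfunctions, we get for large $\omega=k^2$
\begin{equation}\label{real}
H(\omega)=\sum_j\frac{c_j}{\lambda_j^2-\omega^2}=\frac1{k^3R\sin\theta},\qquad
|H(\omega)|\asymp\frac1{\omega\,d(\omega)} .
\end{equation}

Let $\lambda_l$ be a frequency nearest to $\omega$, and write
$$
H(z)=\frac{c_l}{2\lambda_l(\lambda_l-z)}+H_1(z).
$$
For $j\ne l$ we have $|\lambda_j-\omega|\ge k|k_j-k|$, with $|k_j-k|$ bounded below. Hence $\sum_{j\ne l}|\lambda_j-\omega|^{-2}\le C/\omega$. It follows that $|H_1'(z)|\le C\omega^{-2}$ on a disc $|z-\omega|\le c\sqrt\omega$. Using \eqref{real} at $\omega$ if $d(\omega)\ge1$, and at $\lambda_l+1$ otherwise, we find $W(\omega)|H_1(\omega)|\le C$. For fixed $z$ with $\im z>0$,
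$$
W(\omega)H(\omega+z)=\frac{c_lW(\omega)}{2\lambda_l(\lambda_l-\omega-z)}+W(\omega)H_1(\omega)+O(\omega^{-1/2}).
$$
Since $H(-\bar z)=\overline{H(z)}$, this proves \eqref{upper} for the weight $w=1/W$.

It also identifies the limit kernels. Let $|\omega_n|\to\infty$. If $d(\omega_n)$ stays bounded, the limit of the transforms is $b/(z-x)+b'$, with $x$ real and $b\ne0$. If $d(\omega_n)\to\infty$, the limit is a constant, which is non-zero by \eqref{real}. In both cases $m(K_\infty)=0$. Since $\supp K_\infty\subset\supp K$, also $m(K)=0$, which covers bounded sequences. Thus $\tau_*(K,1/W)=0$, and Theorem \ref{crit} gives the result for zero data.

Other initial data add to $y(L,t)$ an affine function and a series $\sum_{j,\pm}b_j^\pm e^{\pm i\lambda_jt}$ with $\sum\lambda_j^2|b_j^\pm|^2<\infty$. The large frequencies are separated and $W(\omega)\le C\br{\lambda_j}\br{\omega\pm\lambda_j}^2$. So this term, multiplied by a test function, lies in $B_W$, and it does not change the class of profiles.

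Finally, $W\le C\br\omega^{3/2}$, so the class contains $H^{3/2}$. Suppose it contains $H^r$, and let $0\ne\varphi\in C_c^\infty(\tau,T)$. By the closed graph theorem, multiplication by $\varphi$ is bounded from $H^r(\R)$ to $B_W$. Testing on $e^{-i\omega t}\varphi$ gives $W(\omega)\le C\br\omega^r$. The choice $\omega=(\lambda_j+\lambda_{j+1})/2$ forces $r\ge3/2$.
\end{proof}

\section{Multi-dimensional problems: point-wise control of plates}\label{s6}

Let $\Omega\subset\R^d$, $d\in\{2,3\}$, be bounded, connected and open. Let $A=-\Delta$ with Dirichlet conditions, with eigenvalues $\lambda_k$ and real orthonormal eigenfunctions $\phi_k$. Take actuators $x_1,\dots,x_n$ and sensors $x_1',\dots,x_n'$ in $\Omega$, with $x_i'\ne x_j$ for all $i,j$. The hinged plate is
\begin{equation}\label{plate}
y_{tt}+A^2y=\sum_{j=1}^nu_j(t)\delta_{x_j},\qquad y(0)=y_t(0)=0 .
\end{equation}
Since $D(A)\subset H^2_{\rm loc}\subset C(\Omega)$, we have $\sum_k\phi_k(x)^2/\lambda_k^2<\infty$ for each $x\in\Omega$. For smooth controls vanishing near $t=0$, the solution takes values in $D(A)$, and $(y(x_i',\cdot))_i=K*u$ with
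\begin{equation}\label{Hplate}
H_{ij}(z)=\sum_k\frac{\phi_k(x_i')\phi_k(x_j)}{\lambda_k^2-z^2},\qquad|H(z)|\le C|z|^2\quad(\im z\ge1).
\end{equation}
A function $p$ on $\R$ is \emph{Gevrey of order} $\sigma>1$ if, on each compact set, $|p^{(l)}|\le C^{l+1}(l!)^\sigma$ for all $l$.

\begin{theorem}\label{platethm}
Let $0<\tau<T$, and assume one of the following.
\begin{enumerate}
\item[(i)] $n=1$ and $1<\sigma<4/3$.
\item[(ii)] $1<\sigma<4$, all the segments $[x_j,x_i']$ lie in $\Omega$, and $\sum_i|x_i'-x_{\pi(i)}|$ is minimised by exactly one permutation $\pi$.
\end{enumerate}
Then, for all $p_1,\dots,p_n$ Gevrey of order $\sigma$, there are smooth controls, vanishing near $t=0$, such that the solution of \eqref{plate} satisfies
$$
y(x_i',t)=p_i(t),\qquad\tau<t<T,\quad i=1,\dots,n .
$$
\end{theorem}

\begin{remark} Little is asked of the geometry or the spectrum.
\begin{itemize}
\item The boundary needs no regularity. In a convex domain, (ii) applies to every pair of points when $n=1$, and to almost every configuration for each $n$.
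\item Spectral controllability from one point, studied in \cite{HJ}, requires a simple spectrum and eigenfunctions which do not vanish at the actuator. Neither is needed here. For instance, the theorem covers a square driven at its centre, where infinitely many modes are never excited.
\end{itemize}
\end{remark}

For a general domain we have no lower bound for $H$ at bounded distance from the real axis, so we cannot use Theorem \ref{crit}. The next result accepts a lower bound further from the axis, in exchange for smoother profiles.

\begin{prop}\label{gev}
Let $K$ be an $n\times n$ matrix of causal kernels with $|H(z)|\le C|z|^N$ for $\im z\ge1$, and let $0<b<h\le1$. Assume that for each real $\omega$ with $|\omega|$ large there is $z_\omega$ such that
\begin{equation}\label{slow}
|z_\omega-\omega|\le C|\omega|^h,\qquad\im z_\omega\ge|\omega|^h/C,\qquad|\det H(z_\omega)|\ge e^{-C|\omega|^b}.
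\end{equation}
Let $0<\tau<T$ and $1<\sigma<2/(h+b)$. Then \eqref{track} has a solution $u\in C_c^\infty((0,\infty);\mathbb C^n)$ for every $p$ Gevrey of order $\sigma$.
\end{prop}

\begin{proof}
Choose $\alpha$ with $(h+b)/2<\alpha<\min(h,1/\sigma)$, and then $\alpha'$ with $h+b-\alpha<\alpha'<\alpha$.

\emph{Step 1: a curve on which $H$ is invertible.} We show that for some $\beta\in[2,3]$,
\begin{equation}\label{curve}
|H(z)^{-1}|\le Ce^{C\br\omega^{\alpha'}}\quad\text{on }\ \Gamma=\{z=\omega+i\beta\br\omega^\alpha:\ \omega\in\R\}.
\end{equation}
For small $c>0$, the function $F=cz^{-nN}\det H$ is bounded by $1$ in $\Pi=\{\im z>1\}$. It is the product of a Blaschke product, with zeros $\zeta_j$, and a zero-free function $F_0$ with $|F_0|\le1$. Let $d_\Pi$ be the hyperbolic distance of $\Pi$, let $\varrho=\tanh(d_\Pi/2)$, and put
$$
U(z)=-\log|F_0(z)|+\sum_j\big(1-\varrho(z,\zeta_j)^2\big)\le-2\log|F(z)| .
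$$
Harnack's inequality and the identity $1-\varrho^2=\cosh^{-2}(d_\Pi/2)$ give $U(z)\le e^{d_\Pi(z,z')}U(z')$. For $z\in\Gamma$ we have $d_\Pi(z,z_\omega)\le(h-\alpha)\log|\omega|+C$. Hence $U(z)\le C|\omega|^{h+b-\alpha}$ for large $|\omega|$.

By the Blaschke condition, the zeros with $\im\zeta_j\ge3/2$ satisfy $\sum|\zeta_j|^{-2}<\infty$. For such a zero, the set of $\beta$ for which $\Gamma$ meets the disc $|z-\zeta_j|\le\epsilon|\zeta_j|^{-2}$ has measure at most $C\epsilon|\zeta_j|^{-2}$. So for small $\epsilon$, some $\beta$ avoids all these discs. The other zeros are at distance at least $1/2$ from $\Gamma$. Thus $\varrho(z,\zeta_j)\ge c|z|^{-3}$ for all $j$ and all $z\in\Gamma$. Since $-\log\varrho\le C(1-\varrho^2)\log(2/\varrho)$, we obtain $-\log|F(z)|\le CU(z)\log|z|$ on $\Gamma$. Cramer's rule gives \eqref{curve}.

\emph{Step 2: tracking up to a compact error.} Let $X_\kappa$ be the Hilbert space of $\mathbb C^n$-valued functions with norm $\|e^{\kappa\br\omega^\alpha}\hat f\|_{L^2}$. Let $\mathcal G$ be the class of compactly supported Gevrey functions of order $\sigma$. For $\chi\in\mathcal G$, integration by parts gives
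\begin{equation}\label{PW}
|\hat\chi(\omega+i\eta)|\le Ce^{-c|\omega|^{1/\sigma}}\max_{t\in\supp\chi}e^{-t\eta}.
\end{equation}
Recall that $\alpha<1/\sigma$, and note that $\br\omega^\alpha\le\br\xi^\alpha+|\omega-\xi|^\alpha$. It follows that $\mathcal G^n\subset X_\kappa$, and that multiplication by $\chi$ is a Hilbert--Schmidt operator from $X_{\kappa'}$ to $X_\kappa$ when $\kappa'>\kappa$.

Fix $\kappa=\beta(T+3)$ and $\chi\in\mathcal G$, supported in $[2\tau/3,T+1]$ and equal to $1$ on $[\tau,T]$. For $f\in X_\kappa$ and $\eta\ge0$, \eqref{PW} yields
$$
|\widehat{\chi f}(\omega+i\eta)|\le C\|f\|_{X_\kappa}e^{-\kappa\br\omega^\alpha-2\tau\eta/3}.
$$
Define
$$
v(t)=\frac1{2\pi}\int_\Gamma e^{-izt}H(z)^{-1}\widehat{\chi f}(z)\,dz,\qquad t<T+2 .
$$
This function is smooth, and all its derivatives are $O(e^{2t})$ as $t\to-\infty$. Convolution with $K$ multiplies $e^{-izt}$ by $H(z)$. So Cauchy's theorem gives $K*v=\chi f$ for $t<T+2$.

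The control $v$ starts at $t=-\infty$, and we cut it off. Let $\chi_-$ be Gevrey of order $\sigma$, equal to $1$ for $t\le\tau/6$ and to $0$ for $t\ge\tau/3$. Let $u\in C_c^\infty(0,\infty)$ coincide with $(1-\chi_-)v$ for $t\le T$. Then
\begin{equation}\label{IS}
K*u=f-Qf\ \text{ on }(\tau,T),\qquad Qf=\chi\cdot\big(K*(\chi_-v)\big).
\end{equation}
For $\im\zeta<0$ we have $\hat\chi_-(\zeta)=i\widehat{\chi_-'}(\zeta)/\zeta$. By \eqref{PW},
$$
|\hat\chi_-(\xi+i-z)|\le Ce^{-c|\xi-\omega|^{1/\sigma}+\tau\im z/3},\qquad\xi\in\R,\ z\in\Gamma .
$$
Inserting this in the definition of $v$ gives
$$
|\widehat{\chi_-v}(\xi+i)|\le C\|f\|_{X_\kappa}\int_\R\exp\Big(-c|\xi-\omega|^{1/\sigma}-\big(\kappa+\tfrac{\beta\tau}3\big)\br\omega^\alpha+C\br\omega^{\alpha'}\Big)d\omega .
$$
The right side is at most $C\|f\|_{X_\kappa}e^{-(\kappa+\tau/2)\br\xi^\alpha}$. As $H(\xi+i)$ grows polynomially, $f\mapsto e^{-t}(K*(\chi_-v))$ is bounded from $X_\kappa$ to $X_{\kappa+\tau/3}$. Multiplying by $e^t\chi\in\mathcal G$, we see that $Q$ is compact on $X_\kappa$.

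\emph{Step 3: removing the error.} Let $\mathcal R$ be the subspace of those $f\in X_\kappa$ which agree on $(\tau,T)$ with $K*u$ for some $u\in C_c^\infty(0,\infty)$. By \eqref{IS} it contains the range of $I-Q$, which is closed and of finite codimension. So $\mathcal R$ is closed.

Let a continuous functional $\Lambda$ vanish on $\mathcal R$. Fix a non-zero $\varphi\in\mathcal G$ supported in $(0,\tau/2)$, and define a continuous row vector $g$ by $g(r)e=\Lambda(\varphi(\cdot-r)e)$, $e\in\mathbb C^n$. Functions vanishing on $(\tau,T)$ belong to $\mathcal R$, so $\supp g\subset[\tau/2,T]$. For $u\in C_c^\infty(0,\infty)$, the function $\int_0^T\varphi(\cdot-r)(K*u)(r)\,dr$ agrees with $K*(\varphi*u)$ for $t<T$, and so lies in $\mathcal R$. Therefore $\int g\,(K*u)\,dr=0$.

With $\check g(t)=g(-t)$, this says that $\check g*K=0$ on $(-\infty,0)$. Convolving with the adjugate of $K$, we get $\check g*\det K=0$ there, the determinant being taken for convolution. Now $m(\det K)=0$: otherwise $|\det H(z)|\le C|z|^{N'}e^{-c\im z}$, which contradicts \eqref{slow} since $b<h$. By \eqref{Tit}, $\check g$ vanishes on $(-\infty,0)$, so $g=0$.

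Since $\hat\varphi\ne0$ almost everywhere, the functions $\varphi(\cdot-r)e$ span a dense subspace of $X_\kappa$. Hence $\Lambda=0$ and $\mathcal R=X_\kappa$. In particular $\chi p\in\mathcal R$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{platethm}]
We verify \eqref{slow}. Since $H(-\bar z)=\overline{H(z)}$, it is enough to consider $\omega>0$. Fix $i,j$ and let $r=|x_i'-x_j|$. Let $G(\zeta)$ be the Green function of $A-\zeta^2$ at $(x_i',x_j)$. The resolvent identity gives
$$
G(\zeta)=G(0)+\zeta^2\sum_k\frac{\phi_k(x_i')\phi_k(x_j)}{\lambda_k(\lambda_k-\zeta^2)},\qquad
H_{ij}(\zeta^2)=\frac{G(\zeta)-G(i\zeta)}{2\zeta^2}.
$$
In particular $|G(\zeta)|\le C|\zeta|^4$ for $\im\zeta\ge1$. Let $G_0(x;\zeta)$ be the free Green function, equal to $\frac i4H^{(1)}_0(\zeta|x|)$ if $d=2$ and to $e^{i\zeta|x|}/(4\pi|x|)$ if $d=3$. For large $|\zeta|$ with $\im\zeta\ge1$, locally uniformly in $x\ne0$,
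$$
|G_0|\asymp|\zeta|^{(d-3)/2}e^{-|x|\im\zeta},\qquad|\nabla G_0|\le C|\zeta|e^{-|x|\im\zeta}.
$$

\emph{Case (i).} By connectedness and the maximum principle, $0<G(i\eta)\le Ce^{-r\eta}$ for $\eta\ge1$. Write $G=\zeta^4e^{i\delta\zeta}F$, with $F$ bounded in $\im\zeta>1$ and $\delta$ as large as possible. Then $\delta<\infty$ since $G\not\equiv0$, and $\delta\ge r>0$ by the Phragm\'en--Lindel\"of principle. By the Ahlfors--Heins theorem \cite[Chapter 7]{Bo}, a bounded function with no exponential factor satisfies
$$
R^{-1}\log|F(i+Re^{i\theta})|\to0\quad(R\to\infty)\qquad\text{for almost every }\theta\in(0,\pi).
$$
Choose such a $\theta<\pi/4$ and let $\zeta=i+\sqrt\omega\,e^{i\theta}$. Then
$$
|G(\zeta)|=e^{-(\delta\sin\theta+o(1))\sqrt\omega},\qquad|G(i\zeta)|\le C\omega^2e^{-\delta\cos\theta\sqrt\omega}.
$$
The first term dominates. So \eqref{slow} holds with $z_\omega=\zeta^2$, $h=1$ and $b=1/2$, for which $2/(h+b)=4/3$.

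\emph{Case (ii).} We compare $G$ with $G_0$ by a weighted estimate of Combes--Thomas type \cite{CT}. Let $\chi\in C_c^\infty(\Omega)$ be equal to $1$ near the segment $[x_j,x_i']$. Then
$$
(-\Delta-\zeta^2)\big(\chi G_0(\cdot-x_j;\zeta)\big)=\delta_{x_j}+f,\qquad|f(x)|\le C|\zeta|e^{-|x-x_j|\im\zeta}.
$$
On $\supp f$ we have $|x-x_j|+|x-x_i'|\ge r+\epsilon$, with $\epsilon>0$ independent of $\zeta$. Let $g=(A-\zeta^2)^{-1}f$, so that $G(\zeta)=G_0(x_i'-x_j;\zeta)-g(x_i')$.

Put $\psi=e^{-(\im\zeta-1)|x-x_i'|}$. Multiply the equation of $g$ by $i\bar\zeta\psi^2\bar g$, integrate and take real parts. Since $|\nabla\psi|\le(\im\zeta-1)\psi$,
$$
\int_\Omega\psi^2\big(|\nabla g|^2+|\zeta|^2|g|^2\big)dx\le|\zeta|\,\|\psi f\|_{L^2}\|\psi g\|_{L^2}.
$$
Hence $\|\psi g\|_{L^2}\le Ce^{-(r+\epsilon)\im\zeta}$. On the ball of radius $1/|\zeta|$ around $x_i'$ we have $f=0$ and $\psi\ge e^{-1}$. Interior elliptic estimates on this ball give
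\begin{equation}\label{CTest}
|G(\zeta)-G_0(x_i'-x_j;\zeta)|\le C|\zeta|^{d/2}e^{-(r+\epsilon)\im\zeta}.
\end{equation}

Take $1/2<h<1$, $z_\omega=\omega+i\omega^h$ and $\zeta=\sqrt{z_\omega}$. Then $\im\zeta\asymp\omega^{h-1/2}$ and $\im(i\zeta)\asymp\omega^{1/2}$. Applying \eqref{CTest} at $\zeta$ and at $i\zeta$, we find
$$
|H_{ij}(z_\omega)|\asymp\omega^{(d-7)/4}e^{-|x_i'-x_j|\im\zeta}.
$$
In the expansion of $\det H(z_\omega)$, the term of the minimising permutation dominates the sum of the others. So \eqref{slow} holds with $b=h-1/2$. As $h$ decreases to $1/2$, the exponent $2/(h+b)$ increases to $4$, and Proposition \ref{gev} completes the proof.
\end{proof}

We do not know whether the orders $4/3$ and $4$ are optimal, or for which plates every smooth profile can be tracked by a point force. The critical case $\tau=\tau_*$ of Theorem \ref{crit} is also left undecided. So is the control of a whole boundary trace of a plate in a general domain, where the output is infinite-dimensional and the determinant argument is not available.

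\begin{thebibliography}{99}\small
\bibitem{BZ} J. A. B\'arcena-Petisco and E. Zuazua, Tracking controllability for the heat equation, arXiv:2310.00314.
\bibitem{Ba} E. Bayo, A finite-element approach to control the end-point motion of a single-link flexible robot, \emph{J. Robotic Systems} 4 (1987), 63--75.
\bibitem{Be} A. Beurling, Balayage of Fourier--Stieltjes transforms, in \emph{Collected Works}, Vol. 2, Birkh\"auser, 1989.
\bibitem{Bo} R. P. Boas, \emph{Entire Functions}, Academic Press, 1954.
\bibitem{CBN} S. Chatterjee, A. Batra and V. Natarajan, Motion planning and approximate controllability of a moving cantilever beam with a tip-mass, arXiv:2604.10750.
\bibitem{CT} J. M. Combes and L. Thomas, Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators, \emph{Comm. Math. Phys.} 34 (1973), 251--270.
\bibitem{DL} L. Davron and P. Lissy, Exact output tracking for the one-dimensional heat equation and applications to the interpolation problem in Gevrey classes of order 2, arXiv:2511.07326.
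\bibitem{DZ} B. Dehman and E. Zuazua, Boundary sidewise observability of the wave equation, preprint, 2023.
\bibitem{E} L. Ehrenpreis, Solution of some problems of division IV, \emph{Amer. J. Math.} 82 (1960), 522--588.
\bibitem{EN} A. Eremenko and D. Novikov, Oscillation of Fourier integrals with a spectral gap, \emph{J. Math. Pures Appl.} 83 (2004), 313--365; arXiv:math/0301060.
\bibitem{GHS} M. Gugat, M. Herty and V. Schleper, Flow control in gas networks: exact controllability to a given demand, \emph{Math. Methods Appl. Sci.} 34 (2011), 745--757.
\bibitem{HJ} A. Haraux and S. Jaffard, Pointwise and spectral control of plate vibrations, \emph{Rev. Mat. Iberoamericana} 7 (1991), 1--24.
\bibitem{H} L. H\"ormander, \emph{The Analysis of Linear Partial Differential Operators}, Vols. I and II, Springer, 1983.
\bibitem{I} A. E. Ingham, Some trigonometrical inequalities with applications to the theory of series, \emph{Math. Z.} 41 (1936), 367--379.
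\bibitem{LN} W. Leighton and Z. Nehari, On the oscillation of solutions of self-adjoint linear differential equations of the fourth order, \emph{Trans. Amer. Math. Soc.} 89 (1958), 325--377.
\bibitem{LRW} G. Leugering, C. Rodriguez and Y. Wang, Nodal profile control for networks of geometrically exact beams, arXiv:2103.13064.
\bibitem{LWG} T. Li, K. Wang and Q. Gu, \emph{Exact Boundary Controllability of Nodal Profile for Quasilinear Hyperbolic Systems}, Springer, 2016.
\bibitem{LW} Y. Liu and W. Wu, Sharp trackable spaces and profiles for exact output tracking of Grushin-type parabolic equations, arXiv:2612.48336.
\bibitem{MRR} P. Martin, L. Rosier and P. Rouchon, Controllability of the 1D Schr\"odinger equation by the flatness approach, arXiv:1404.0814.
\bibitem{SZ} Y. Sara\c c and E. Zuazua, Sidewise control of 1-d waves, arXiv:2101.00473.
\bibitem{Sj} J. Sj\"ostrand, Wiener type algebras of pseudodifferential operators, \emph{S\'eminaire EDP 1994--1995}, \'Ecole Polytechnique, Exp. IV.
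\bibitem{ZZ} S. Zamorano and E. Zuazua, Tracking controllability for finite-dimensional linear systems, arXiv:2407.18641.
\bibitem{Z} E. Zuazua, Fourier series and sidewise profile control of 1-$d$ waves, arXiv:2308.04906.
\end{thebibliography}

\end{document}
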